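# A One-Lemma Proof of Safe Subgame Resolving in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs for large hidden-information games start from a precomputed *blueprint* and revise it during play inside the current *subgame*. Li and Huang (2026) bounded how far such a revision can raise the best-response gap of a multiplayer profile. Their proof estimates each opponent's best-response value and realized payoff separately, and then charges one player's loss to the gains of the others. We prove their theorem, with the same hypotheses and constants, from one inequality and one substitution. The inequality controls the Nikaidô–Isoda function, the total gain from a list of unilateral deviations. The substitution is the list in which one opponent best-responds and everyone else keeps the updated strategy. The complete argument takes less than a page. It also gives the NashConv bound and extends to several players resolving at once.

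## 1. Introduction

Real-time search in imperfect-information games usually works by *subgame resolving*. A player keeps an offline blueprint in most of the game and replaces it below the public state that play has reached. With two players and zero-sum payoffs, this can be done without increasing exploitability (Burch et al., 2014; Moravčík et al., 2016; Brown and Sandholm, 2017).

Li and Huang (2026) obtained a guarantee for any number of players and arbitrary payoffs. Suppose player $i$ changes a blueprint $\sigma^0$ to $\sigma^1$ inside a subgame $S$. They show that the largest gain from a unilateral deviation satisfies

$$
\mathrm{Gap}_G(\sigma^1)-\mathrm{Gap}_G(\sigma^0)\le
\max\Bigl(\varepsilon_i,\ A_i^S(\sigma^0)-\varepsilon_i+\sum_{q\ne i}M_q+\Theta\Bigr).
$$

Here $A_i^S(\sigma^0)$ is the improvement available to $i$ inside $S$, and $\varepsilon_i$ is the amount by which the update falls short of it. The deficit $M_q$ measures what opponent $q$ can win in $S$ beyond its blueprint values. The tax $\Theta$ limits the change in total utility.

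The original proof follows one opponent $j$ at a time. That opponent's incentive to deviate grows when its best-response value rises or its own payoff falls. The deficit $M_j$ controls only the first effect. For the second, the proof needs another estimate and an account of where the lost payoff went.

We sum over the players before choosing any deviation. The realized payoffs then appear only through their total, so transfers between players cancel from the start. Because the deviations are still arbitrary, we can afterwards single out any one opponent.

Our contributions:

- We prove all three parts of the theorem from a single lemma on the Nikaidô–Isoda function (Lemma 1). The proof starts from the definitions and invokes no outside result.
- The same argument bounds the combined change for any set of opponents (Corollary 1) and covers simultaneous resolvers (Corollary 2).

Section 3 fixes notation and Section 4 states the results. Section 5 contains the whole proof and compares it with the original.

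## 2. Related Work

**Multiplayer resolving.** Theorem 1 and the quantities in it are due to Li and Huang (2026). Theirs is the only earlier proof we know. We retain two of its ingredients. One is the comparison of a deviation with the strategy that returns to the blueprint inside $S$. The other is the pair of averaging observations that bound the change in total utility.

**Two-player safe resolving.** Splitting payoffs at the subgame's entry underlies the safety theorem of Burch et al. (2014) and its quantitative versions (Moravčík et al., 2016, 2017; Brown and Sandholm, 2017). Joining one strategy outside the subgame to another inside it is a standard device in this literature, as in the proof of Theorem 1 of Kubíček et al. (2026). Our identity (1) is the usual form of this split. Tian et al. (2020) give a more general decomposition for local strategy changes.

**Sums of deviation gains.** Nikaidô and Isoda (1955) summed the payoffs of unilateral deviations in order to prove that equilibria exist. The maximum of the resulting gain function is the exploitability measure known as NashConv (see Goktas and Greenwald, 2022). Our contribution is to prove the resolving bound for this function before maximizing, and to read the per-player theorem off a particular argument.

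## 3. Preliminaries

We use the model of Li and Huang (2026). Let $G$ be a finite extensive-form game with perfect recall, player set $N$, and terminal payoffs $u_p(z)$. Strategies are behavioral, and $u_p(\sigma)$ is the expected payoff of $p$ under a profile $\sigma$. For a history $h$, let $c_h$ and $\pi_p^\sigma(h)$ be the products of the action probabilities of chance and of $p$ along the path to $h$. Play reaches $h$ with probability $P^\sigma(h):=c_h\prod_p\pi_p^\sigma(h)$. We write $\mathrm{EV}_p^\sigma(h)$ for the expected payoff of $p$ when play starts at $h$ and follows $\sigma$, and $(x)_+:=\max(x,0)$.

**Subgames and updates.** Fix a public state. Its earliest histories form the *entry set* $E$. The *subgame* $S$ contains the entries and everything below them, and $Z_S$ is its set of terminals. All other histories form the *trunk*. A player $q$'s information at entry partitions $E$ into a family $I_q$ of *entry information sets*.

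Fix a blueprint $\sigma^0$ and a *resolver* $i$, and let $O:=N\setminus\{i\}$ be the *opponents*. An update $\sigma^1$ is *confined* if it differs from $\sigma^0$ only at information sets of $i$ inside $S$. How the update was computed plays no role.

**Margins.** Give each entry the counterfactual weight $w_q(e):=c_e\prod_{p\ne q}\pi_p^{\sigma^0}(e)$, and put $\bar W_q(\iota):=\sum_{e\in\iota}w_q(e)$ for $\iota\in I_q$. When $\bar W_q(\iota)>0$, the blueprint value and the subgame best-response value are

$$
\mathrm{CFV}_q(\iota):=\frac1{\bar W_q(\iota)}\sum_{e\in\iota}w_q(e)\,\mathrm{EV}_q^{\sigma^0}(e),
\qquad
\mathrm{SBV}_q(\iota):=\max_{\tau_q}\sum_{e\in\iota}w_q(e)\,\mathrm{EV}_q^{(\tau_q,\sigma^1_{-q})}(e).
$$

Only the behavior of $\tau_q$ inside $S$ affects the second sum.

**Definition 1 (Margin and deficit).** The *margin* of $q$ at $\iota$ and the *margin deficit* of $q$ are

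$$
\hat m_q(\iota):=\mathrm{CFV}_q(\iota)-\frac{\mathrm{SBV}_q(\iota)}{\bar W_q(\iota)},
\qquad
M_q:=\sum_{\iota\in I_q:\ \bar W_q(\iota)>0}\bar W_q(\iota)\,\bigl(-\hat m_q(\iota)\bigr)_+ .
$$

**Definition 2 (Best-response gap).** Put $A_p(\sigma):=\max_{\tau_p}u_p(\tau_p,\sigma_{-p})-u_p(\sigma)$. Then $\mathrm{Gap}_G(\sigma):=\max_pA_p(\sigma)$ and $\mathrm{NashConv}(\sigma):=\sum_pA_p(\sigma)$.

**Assumption 1 (Subgame regularity).**

- (P1) No information set meets both $S$ and the trunk.
- (P2) For every opponent $q$, strategy $\tau_q$, and $\iota\in I_q$, the reach $\pi_q^\tau(e)$ has the same value at all $e\in\iota$. We denote this value by $\pi_q^\tau(\iota)$.

## 4. The Main Theorem and Its Terms

Three more quantities enter the bound. We define them, show them together in one game, and then state the theorem.

**Structural tax.** Let $U:=\sum_pu_p$ be the total utility. Let $\zeta_{\mathrm{prof}}$ be half the range of $U(s)$ over pure profiles $s$, and let $\zeta_S$ be half the range of $U(z)$ over $z\in Z_S$. With $\rho_S:=\sum_{e\in E}P^{\sigma^0}(e)$, the *tax* and the *realized leak* are

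$$
\Theta:=2\min(\zeta_{\mathrm{prof}},\ \rho_S\zeta_S),
\qquad
\Lambda:=U(\sigma^0)-U(\sigma^1).
$$

**Activation term.** Let $A_i^S(\sigma^0)$ be the maximum of $u_i(\tau_i,\sigma^0_{-i})-u_i(\sigma^0)$ over strategies $\tau_i$ that equal $\sigma_i^0$ in the trunk. Taking $\tau_i=\sigma_i^0$ shows that it is nonnegative.

**Solve error.** The resolver's realized gain is $g_i:=u_i(\sigma^1)-u_i(\sigma^0)$, and its *solve error* is $\varepsilon_i:=A_i^S(\sigma^0)-g_i$.

Li and Huang attain the terms of their bound on separate games. The following variant of their examples combines them. It is not used in the proof.

**Example 1 (All terms at once).** Take $0\le g\le a$ and $m_j,m_k,\theta\ge0$. Player $j$ privately chooses $L$ or $R$, and both choices enter $S$. Player $i$ then chooses a column below, and player $k$ never moves. Cells list $(u_i,u_j,u_k)$.

| | $x^0$ | $x^1$ | $x^*$ |
|---|---|---|---|
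| $L$ | $(0,0,0)$ | $(g,\ -g-m_k-\theta,\ m_k)$ | $(a,-a,0)$ |
| $R$ | $(-a,a,0)$ | $(-a-m_j,\ a+m_j,\ 0)$ | $(0,0,0)$ |

The blueprint plays $(L,x^0)$ and the update plays $(L,x^1)$. Then $A_i^S(\sigma^0)=a$, $\varepsilon_i=a-g$, $M_j=m_j$, $M_k=m_k$, and $\Theta=\theta$. The gain $A_j$ rises from $a$ to $a+g+m_j+m_k+\theta$, so part (ii) below holds with equality.

**Theorem 1 (Li and Huang, 2026).** *Under Assumption 1, every blueprint $\sigma^0$ and every confined update $\sigma^1$ satisfy the following.*

*(i) For the resolver,*
$$A_i(\sigma^1)-A_i(\sigma^0)=\varepsilon_i-A_i^S(\sigma^0)\le\varepsilon_i .$$

*(ii) For every opponent $j$,*
$$A_j(\sigma^1)-A_j(\sigma^0)\le M_j+\Bigl[A_i^S(\sigma^0)-\varepsilon_i+\sum_{k\in O\setminus\{j\}}M_k\Bigr]+\Theta .$$

*(iii) For the profile,*
$$\mathrm{Gap}_G(\sigma^1)-\mathrm{Gap}_G(\sigma^0)\le\max_p\bigl[A_p(\sigma^1)-A_p(\sigma^0)\bigr]\le\max\Bigl(\varepsilon_i,\ A_i^S(\sigma^0)-\varepsilon_i+\sum_{q\in O}M_q+\Theta\Bigr).$$

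The right side of (ii) does not depend on $j$. In fact, it is one allowance that all opponents share.

**Corollary 1 (Any set of opponents).** *In the setting of Theorem 1, every $J\subseteq O$ satisfies*

$$\sum_{j\in J}\bigl[A_j(\sigma^1)-A_j(\sigma^0)\bigr]\le A_i^S(\sigma^0)-\varepsilon_i+\sum_{q\in O}M_q+\Lambda .$$

The case $J=\{j\}$ is Li and Huang's realized-leak form of (ii). The case $J=O$, added to (i), is their bound $\mathrm{NashConv}(\sigma^1)-\mathrm{NashConv}(\sigma^0)\le\sum_{q\in O}M_q+\Lambda$.

**Corollary 2 (Simultaneous resolvers).** *Assume (P1), and assume (P2) for every player. Let $\sigma^1$ be any profile that equals $\sigma^0$ in the trunk, and define $M_p$ for all $p\in N$ by Definition 1. Then every player $j$ satisfies*

$$A_j(\sigma^1)-A_j(\sigma^0)\le\sum_{p\in N}M_p+\Theta .$$

**Scope.** As in the original theorem, margins use exact best responses down to the terminals. Depth-limited resolving is not treated here.

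## 5. Proof of the Main Theorem

The proof consists of one lemma and one substitution.

**The reset inequality.** For profiles $\tau$ and $\sigma$, the Nikaidô–Isoda function is

$$
\Psi(\tau,\sigma):=\sum_{p\in N}\bigl[u_p(\tau_p,\sigma_{-p})-u_p(\sigma)\bigr].
$$

The *reset* $\bar\tau$ of $\tau$ returns every opponent to the blueprint inside $S$ and changes nothing else. In particular, $\bar\tau_i=\tau_i$. By (P1), $\bar\tau$ is a behavioral profile.

**Lemma 1 (Reset inequality).** *In the setting of Theorem 1, every profile $\tau$ satisfies*

$$
\Psi(\tau,\sigma^1)-\Psi(\bar\tau,\sigma^0)\ \le\ \sum_{q\in O}M_q+\Lambda\ \le\ \sum_{q\in O}M_q+\Theta .
$$

*Proof.* Two profiles $\alpha,\beta$ that agree in the trunk give the same probability to each entry and to each terminal outside $S$. Hence

$$
u_p(\alpha)-u_p(\beta)=\sum_{e\in E}P^\alpha(e)\bigl[\mathrm{EV}_p^\alpha(e)-\mathrm{EV}_p^\beta(e)\bigr]. \tag{1}
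$$

For an opponent $q$, take $\alpha=(\tau_q,\sigma^1_{-q})$ and $\beta=(\bar\tau_q,\sigma^0_{-q})$. Both equal $(\tau_q,\sigma^0_{-q})$ in the trunk, and $\beta$ equals $\sigma^0$ inside $S$. Grouping the entries in (1) by (P2) gives

$$
u_q(\tau_q,\sigma^1_{-q})-u_q(\bar\tau_q,\sigma^0_{-q})
=\sum_{\iota\in I_q}\pi_q^\tau(\iota)\sum_{e\in\iota}w_q(e)\bigl[\mathrm{EV}_q^\alpha(e)-\mathrm{EV}_q^{\sigma^0}(e)\bigr]\le M_q. \tag{2}
$$

Indeed, $0\le\pi_q^\tau(\iota)\le1$, and the inner sum is zero when $\bar W_q(\iota)=0$. Otherwise it is at most $\mathrm{SBV}_q(\iota)-\bar W_q(\iota)\mathrm{CFV}_q(\iota)=-\bar W_q(\iota)\hat m_q(\iota)$.

For the resolver, the left side of (2) is zero because the two profiles coincide. Summing over all players and adding $U(\sigma^0)-U(\sigma^1)=\Lambda$ proves the first inequality.

It remains to show $\Lambda\le\Theta$. Sum (1) over $p$ with $(\alpha,\beta)=(\sigma^0,\sigma^1)$. Each bracket becomes a difference of two averages of $U$ over $Z_S$, so $\Lambda\le2\rho_S\zeta_S$. Also, $U(\sigma^0)$ and $U(\sigma^1)$ are averages of $U(s)$ over pure profiles, so $\Lambda\le2\zeta_{\mathrm{prof}}$. To see this, draw an action at every information set independently before play, as in Kuhn (1953). By perfect recall no path visits an information set twice, so the outcome distribution is unchanged. ∎

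**The substitution.** We now evaluate the lemma at a profile with one best responder.

*Proof of Theorem 1.* The resolver faces the same opponents under both profiles. Therefore $A_i(\sigma^1)-A_i(\sigma^0)=-g_i=\varepsilon_i-A_i^S(\sigma^0)\le\varepsilon_i$, which is (i).

For (ii), let $\tau$ be $\sigma^1$ with $j$'s strategy replaced by a best response to $\sigma^1_{-j}$. Then $\bar\tau_i=\sigma_i^1$, and $\bar\tau_k=\sigma_k^0$ for $k\ne i,j$. Only the term of $j$ survives in $\Psi(\tau,\sigma^1)$, and only the terms of $j$ and $i$ survive in $\Psi(\bar\tau,\sigma^0)$. Thus

$$
\Psi(\tau,\sigma^1)=A_j(\sigma^1),
\qquad
\Psi(\bar\tau,\sigma^0)\le A_j(\sigma^0)+g_i. \tag{3}
$$

Since $g_i=A_i^S(\sigma^0)-\varepsilon_i$, Lemma 1 gives (ii).

For the first inequality of (iii), choose $p$ attaining $\mathrm{Gap}_G(\sigma^1)$ and use $A_p(\sigma^0)\le\mathrm{Gap}_G(\sigma^0)$. The second inequality follows from (i) and (ii). ∎

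**The corollaries.** Each needs one change to the argument above.

*Proof of Corollary 1.* Let $\tau_j$ be a best response to $\sigma^1_{-j}$ for every $j\in J$, and let $\tau_p=\sigma_p^1$ otherwise. Then (3) holds with $\sum_{j\in J}A_j$ in place of $A_j$. Apply the first inequality of Lemma 1. ∎

*Proof of Corollary 2.* Let $\bar\tau$ return every player to the blueprint inside $S$. The derivations of (2) and of $\Lambda\le\Theta$ used no property of $\sigma^1$ except that it equals $\sigma^0$ in the trunk. So (2) holds for all players, and summing gives $\Psi(\tau,\sigma^1)-\Psi(\bar\tau,\sigma^0)\le\sum_{p\in N}M_p+\Theta$. Choose $\tau$ as in the proof of (ii), so that $\Psi(\tau,\sigma^1)=A_j(\sigma^1)$. Now $\bar\tau_p=\sigma_p^0$ for all $p\ne j$, and hence $\Psi(\bar\tau,\sigma^0)\le A_j(\sigma^0)$. ∎

**Comparison with the original proof.** Li and Huang first treat constant total utility in eleven steps, S0 to S10 (their Appendix B). They then prove a transfer lemma and redo the last four steps (their Appendix C). The table shows what becomes of each part.

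| Original argument | This proof |
|---|---|
| Splitting payoffs, and splitting a strategy into independent continuations (S0–S3) | Identity (1), with strategies kept whole |
| One estimate for best-response values (S4) and another for realized gains (S5) | The single estimate (2), using the comparison strategy of S4 |
| Charging an opponent's loss to the other players' gains (S8–S9, S8′–S9′) | Replaced by the substitution (3) |
| Preliminary constant-sum case | Not needed |
| Transfer lemma | The same two bounds, with the subgame bound read from (1) |
| Resolver identity and final maximum (S6, S10′) | Unchanged |

Their discussion of the direct per-player form suggests a shorter assembly that skips the constant-sum case. That route still proves S4 and S5 separately and then recombines them through the individual payoff changes. Here both are instances of (2), and neither has to be extracted from it. The proof never compares two best-response values of an opponent and never estimates an opponent's loss.

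## 6. Conclusion

The safety theorem for multiplayer resolving is one evaluation of an inequality for the Nikaidô–Isoda function. The margin deficits pay for resetting the opponents' deviations inside the subgame, and the tax pays for the change in total utility. The remaining term $A_i^S(\sigma^0)-\varepsilon_i$ appears because the update is itself a unilateral deviation from the blueprint. Letting more opponents best-respond gives the NashConv bound, and resetting every player gives a guarantee for simultaneous resolvers.
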